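\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sdtw}{\mathbf{dtw}_{\beta}}
\DeclareMathOperator{\on}{on}
\DeclareMathOperator{\off}{off}

\title{Soft-DTW and Time Shifts:\\ A short proof of the quadratic lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic time warping (DTW) cannot tell a signal from a delayed copy of it. Janati, Cuturi and Gramfort proved that its smoothed version, soft-DTW, grows at least quadratically with the delay. Their proof rests on a nested induction over two coupled families of inequalities for Delannoy numbers. We replace this induction, together with its auxiliary lemmas, by one use of the inequality $(\E X)^2\le \E X^2$, for a random variable whose second moment is exactly $p^2+q^2$. The resulting proof is self-contained and gives the theorem with its original hypotheses and constants. A few more lines give the best possible constant in the quadratic term.
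\end{abstract}

\section{Introduction}
Two recordings may contain the same event and differ only in when it occurs. A dissimilarity between time series should then reflect the size of the delay. Soft-DTW does so, and we give a short proof of this fact.

\paragraph{Dynamic time warping}
DTW \citep{sakoe78} is the cost of the cheapest alignment of two series, and a delay can be absorbed at no cost. Soft-DTW \citep{cuturi17} aggregates all alignments, so it also depends on how many of them are free. The main theorem of \citet{janati20} states that, for small smoothing, a delay of $k$ steps raises soft-DTW by at least an explicit quadratic function of $k$.

\paragraph{Delannoy numbers}
Alignments are counted by Delannoy numbers, and the difficulty of the theorem is to bound the ratio of two neighboring ones. \citet{janati20} do this in four stages. They quote a recurrence for the central Delannoy numbers, deduce a growth bound by induction, verify a two-sided inequality between auxiliary rational functions, and then prove two families of off-diagonal inequalities jointly by a double induction. The sequel \citep{janati22} refines the growth bound and reuses the off-diagonal inequalities. We know of no other proof. The asymptotics of \citet{pemantle02} and the uniform estimates of \citet{kosz26} do not provide one: they hold in a limit or up to constant factors, whereas the case $k=1$ requires detecting a relative change of order $1/T$ at every length $T$.

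\paragraph{Moment identities}
The terms of Delannoy's binomial sum, once normalized, form a noncentral hypergeometric law with odds ratio $2$. The first two moments of such a law obey an exact relation, which is classical in the study of $2\times2$ tables \citep{mantel75}. Dropping the variance from it gives the approximation of the mean due to \citet{cornfield56}; see also \citet{levin84}. We use a special case of this relation and prove it in place. We also use a recurrence to turn one ratio bound into another, a standard device for special functions \citep[see][]{segura24}.

\paragraph{Our Contributions}
We observe that the nonnegativity of this one variance bounds both neighbors of a Delannoy number in its row (Lemma~\ref{lem:neighbors}), and that the triangle inequality turns these bounds into the ones the theorem needs (Proposition~\ref{prop:step}). This replaces all four stages above. We keep from \citet{janati20} the reduction to counting free alignments and the idea of multiplying one-step ratios. Every step is proved here, including the classical formulas. As a by-product, we raise the constant $(2-\sqrt2)/2\approx0.293$ of the quadratic term to its optimal value $1/(2\sqrt2)\approx0.354$.

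\paragraph{Structure}
Section~\ref{s:background} defines soft-DTW and derives two formulas for Delannoy numbers. Section~\ref{s:shifts} proves the theorem. Section~\ref{s:sharp}, which that proof does not use, determines the optimal constant.

\paragraph{Notation}
Throughout, $c=1+\sqrt2$ and $a=1-1/c=2-\sqrt2$. We take $\binom nj=0$ for $j>n\geq0$. The set of lattice paths from $(1,1)$ to $(m,n)$ with steps $(1,0)$, $(0,1)$, $(1,1)$ is written $\cA_{m,n}$, and its elements are called alignments.

\section{Background on soft-DTW and Delannoy numbers}
\label{s:background}

\subsection{Soft Dynamic Time Warping}
Let $\delta\ge0$ be a cost such that $\delta(u,v)=0$ exactly when $u=v$, for instance a distance or its square. For $\bx,\by\in\mathbb R^T$, let $\Delta(\bx,\by)$ be the matrix with entries $\delta(\bx_i,\by_j)$. The cost of an alignment is the sum of the entries it visits, and we call the alignment \emph{free} if its cost is $0$. For $\beta>0$,
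\[
\sdtw(\bx,\by)=-\beta\log Z(\bx,\by),\qquad
Z(\bx,\by)=\sum_{A\in\cA_{T,T}}\exp\Big(-\frac1\beta\sum_{(i,j)\in A}\delta(\bx_i,\by_j)\Big).
\]

\subsection{Delannoy numbers}
\begin{definition}[Delannoy numbers]
Set $D_{m,n}=|\cA_{m,n}|$. For $p,q\ge0$ we also write $d(p,q)=D_{p+1,q+1}$, and we put $d(p,-1)=0$.
\end{definition}

We have $d(p,0)=d(0,q)=1$, and sorting paths by their last step gives $d(p,q)=d(p,q-1)+d(p-1,q)+d(p-1,q-1)$ for $p,q\ge1$. The series $F_p(z)=\sum_{q\ge0}d(p,q)z^q$ therefore satisfy $F_0=1/(1-z)$ and $(1-z)F_p=(1+z)F_{p-1}$. Hence
\[
F_p=\frac{(1+z)^p}{(1-z)^{p+1}}=\sum_{j\geq0}\binom pj\frac{(2z)^j}{(1-z)^{j+1}},
\qquad (1-z^2)F_p'=(2p+1+z)F_p .
\]
The sum comes from $1+z=(1-z)+2z$, and the last equation from the logarithmic derivative. The coefficients of $z^q$ give two classical formulas \citep[for background, see][]{banderier05}, valid for $p,q\ge0$:
\begin{align}
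d(p,q)&=\sum_{j\ge0}2^j\binom pj\binom qj, \label{eq:sum}\\
(q+1)\,d(p,q+1)&=(2p+1)\,d(p,q)+q\,d(p,q-1). \label{eq:row}
\end{align}

\section{A second moment controls time shifts}
\label{s:shifts}

\paragraph{Temporal shifts}
Fix a nonconstant $\bx\in\mathbb R^T$. Let $\on(\bx)$ and $\off(\bx)$ be the smallest and the largest index $i$ with $\bx_{i+1}\ne\bx_i$, and put
\[
m=\on(\bx),\qquad m'=T-\off(\bx).
\]
These are the lengths of the first and last constant runs of $\bx$, so $m+m'\le T$. Let $\mu$ be the smallest positive entry of $\Delta(\bx,\bx)$.

\begin{definition}[Temporal $k$-shift]
For $1\le k\le m'-1$, the series $\bx_{+k}\in\mathbb R^T$ has entries $(\bx_{+k})_j=\bx_{\max(j-k,1)}$.
\end{definition}

Thus the first run gains $k$ samples, the last run loses $k$, and the others keep their lengths. This covers every shift in the sense of \citet{janati20}: their condition $\off(\bx_{+k})=\off(\bx)+k$ forces $k\le m'-1$, because an offset is at most $T-1$.\footnote{In their definition, the condition on the final runs must be read for indices strictly beyond the offsets, since $\bx_{\off(\bx)}\neq\bx_{\off(\bx)+1}$.} The following reduction is theirs; we state it in two-sided form.

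\begin{prop}[Counting free alignments]
\label{prop:count}
If $1\le k\le m'-1$ and $0<\beta\le\mu/\log(3TD_{T,T})$, then
\[
\left|\frac{\sdtw(\bx,\bx_{+k})-\sdtw(\bx,\bx)}{\beta}-L\right|\le\frac1{3T},
\qquad\text{where}\quad
L=\log\frac{D_{m,m}\,D_{m',m'}}{D_{m,m+k}\,D_{m',m'-k}} .
\]
\end{prop}

\begin{proof}
Let $\by$ be $\bx$ or $\bx_{+k}$. Let $I_1,\dots,I_r$ and $I'_1,\dots,I'_r$ be the maximal intervals on which $\bx$ and $\by$ are constant, in order. The cost vanishes on the blocks $I_s\times I'_s$, and it is positive on $I_{s+1}\times I'_s$ and $I_s\times I'_{s+1}$. So an alignment is free exactly when it crosses each block $I_s\times I'_s$ from corner to corner and enters the next one by a diagonal step. The number of free alignments is thus $N(\by)=\prod_sD_{|I_s|,|I'_s|}\ge1$. The shift changes only the first and last factors, so $\log\big(N(\bx)/N(\bx_{+k})\big)=L$.

Each entry of $\Delta(\bx,\by)$ is an entry of $\Delta(\bx,\bx)$, so every other alignment costs at least $\mu$. Hence
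\[
N(\by)\le Z(\bx,\by)\le N(\by)+D_{T,T}\,e^{-\mu/\beta}\le N(\by)+\frac1{3T}\le N(\by)\,e^{1/(3T)} .
\]
Take logarithms for both choices of $\by$ and subtract.
\end{proof}

\paragraph{Quadratic lower bound}
It remains to bound $L$ from below. For this we need an upper bound on each step along a row of the Delannoy array, to the right in row $m$ and to the left in row $m'$. A single inequality gives both.

\begin{lemma}[Two neighbors]
\label{lem:neighbors}
Let $p,q\ge0$ be integers and $R=\sqrt{p^2+q^2}$. Then
\begin{equation}
\label{eq:neighbors}
q\,\frac{d(p,q-1)}{d(p,q)}\le R-p,
\qquad
(q+1)\,\frac{d(p,q+1)}{d(p,q)}\le R+p+1 .
\end{equation}
\end{lemma}

\begin{proof}
Put $w_j=2^j\binom pj\binom qj$. By \eqref{eq:sum}, there is a random variable $J$ that equals $j$ with probability $w_j/d(p,q)$. Summing the identity $(j+1)^2w_{j+1}=2(p-j)(q-j)w_j$ over $j\ge0$ gives $\E[J^2]=\E[2(p-J)(q-J)]$. Therefore
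\[
\E\big[(p+q-J)^2\big]=p^2+q^2+\E\big[2(p-J)(q-J)-J^2\big]=R^2 ,
\]
and so $\E[p+q-J]\le R$. On the other hand, \eqref{eq:sum} and $(q-j)\binom qj=q\binom{q-1}j$ give
\[
\E[q-J]=q\,\frac{d(p,q-1)}{d(p,q)} ,
\]
where both sides vanish if $q=0$. This proves the first inequality. Adding $2p+1$ to both of its sides and using \eqref{eq:row} proves the second.
\end{proof}

\begin{prop}[Moving away from the diagonal]
\label{prop:step}
For integers $n\ge1$ and $i\ge0$,
\begin{align}
\frac{D_{n,n+i+1}}{D_{n,n+i}}&\le c\,\Big(1-\frac{a(i+1)}{n+i}\Big), \label{eq:right}\\
\frac{D_{n,n-i-1}}{D_{n,n-i}}&\le \frac1c\,\Big(1-\frac{ai}{n}\Big)\qquad\text{if } i\le n-2 . \label{eq:left}
\end{align}
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:neighbors} with $p=n-1$ and $q=p\pm i$. The point $(p,q)$ is at distance $i$ from $(p,p)$, so $|R-\sqrt2\,p|\le i$, that is, $cp-i\le R+p\le cp+i$. For $q=p+i$, the ratio in \eqref{eq:right} is at most
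\[
\frac{R+p+1}{q+1}\le\frac{cp+i+1}{p+i+1}=c\,\Big(1-\frac{a(i+1)}{n+i}\Big).
\]
For $q=p-i\ge1$, the ratio in \eqref{eq:left} is at most
\[
\frac{R-p}{q}=\frac{q}{R+p}\le\frac{p-i}{cp-i}=\frac1c\,\Big(1-\frac{ai}{p-i/c}\Big)\le\frac1c\,\Big(1-\frac{ai}{n}\Big).\qedhere
\]
\end{proof}

Multiplying these bounds gives the main theorem.

\begin{theorem}[\citealp{janati20}]
\label{thm:main}
If $1\le k\le m'-1$ and $0<\beta\le\mu/\log(3TD_{T,T})$, then
\[
\sdtw(\bx,\bx_{+k})-\sdtw(\bx,\bx)\ge\beta\alpha\,k(k-1)+\beta\rho\,k ,
\]
where $\alpha=\frac{2-\sqrt2}{2}\big(\frac1{m'}+\frac1{m+m'}\big)$ and $\rho=\frac{3\sqrt2-4}{3T}$.
\end{theorem}

\begin{proof}
Take the product over $i=0,\dots,k-1$ of \eqref{eq:right} with $n=m$ and of \eqref{eq:left} with $n=m'$. The left sides telescope to $e^{-L}$, and the factors $c$ and $1/c$ cancel. Since $1-t\le e^{-t}$ and $m+i\le m+m'\le T$,
\[
L\ge a\sum_{i=0}^{k-1}\Big(\frac{i+1}{m+m'}+\frac{i}{m'}\Big)
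=\alpha\,k(k-1)+\frac{ak}{m+m'}\ge\alpha\,k(k-1)+\frac{ak}{T}.
\]
The theorem follows from Proposition~\ref{prop:count}, because
\[
\frac{ak}{T}-\frac1{3T}\ge\frac{(3a-1)k}{3T}=\frac{5-3\sqrt2}{3T}\,k\ge\rho k .\qedhere
\]
\end{proof}

\section{The optimal constant}
\label{s:sharp}
The constant $2-\sqrt2$ comes from the triangle inequality in Proposition~\ref{prop:step}. Estimating $R$ more closely, with the same lemma, gives the best constant.

\begin{prop}
\label{prop:sharp}
Theorem~\ref{thm:main} holds with the larger coefficients $\alpha=\frac1{2\sqrt2}\big(\frac1{m'}+\frac1{m+m'}\big)$ and $\rho=\frac{\sqrt2-1}{3T}$. It becomes false, even with $\rho=0$, if $\frac1{2\sqrt2}$ is replaced by any larger absolute constant.
\end{prop}

\begin{proof}
The function $h(t)=\log(t+\sqrt{1+t^2})$ is concave for $t\ge0$, with $h(1)=\log c$ and $h'(1)=1/\sqrt2$. As before, let $p=n-1$.

\emph{Lower bound.} For $q=p+i$ we have $R\le\frac32q$, so $(R+\frac23)^2\le(p+\frac13)^2+(q+1)^2$. With $t=(p+\frac13)/(q+1)$, Lemma~\ref{lem:neighbors} and the tangent to $h$ at $1$ give
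\[
\frac{D_{n,n+i+1}}{D_{n,n+i}}\le\frac{(p+\frac13)+(R+\frac23)}{q+1}\le e^{h(t)}\le c\,\exp\Big(-\frac{i+\frac23}{\sqrt2\,(n+i)}\Big).
\]
For $q=p-i\ge1$ we use $R\ge(p+q)/\sqrt2$ and $c-1/\sqrt2=c/\sqrt2$:
\[
\frac{D_{n,n-i-1}}{D_{n,n-i}}\le\frac{q}{R+p}\le\frac{p-i}{cp-i/\sqrt2}
=\frac1c\,\Big(1-\frac{ci/\sqrt2}{cp-i/\sqrt2}\Big)\le\frac1c\,\exp\Big(-\frac{i}{\sqrt2\,n}\Big).
\]
Multiplying as in the proof of Theorem~\ref{thm:main} yields $L\ge\alpha k(k-1)+\frac{\sqrt2}{3T}k$ with the new $\alpha$. Proposition~\ref{prop:count} then gives the claim.

\emph{Optimality.} For $q\ge1$, the first inequality of \eqref{eq:neighbors} at $q$ and the second at $q-1$ give
\[
\frac{R+p}{q}\le\frac{d(p,q)}{d(p,q-1)}\le\frac{R+p+1}{q}.
\]
Hence, as $p\to\infty$ and uniformly for $|q-p|\le\sqrt p$,
\[
\log\frac{d(p,q)}{d(p,q-1)}=h(p/q)+O(1/p)=\log c-\frac{q-p}{\sqrt2\,p}+O(1/p).
\]
Let $\bx$ consist of $m=k^3+1$ zeros followed by $m'=k^2+1$ ones, and let $k\to\infty$. Then
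\[
L=\sum_{i=0}^{k-1}\Big(\frac{i}{\sqrt2\,k^2}+\frac{i+1}{\sqrt2\,k^3}+O(k^{-2})\Big)\longrightarrow\frac1{2\sqrt2}.
\]
By Proposition~\ref{prop:count}, $\big(\sdtw(\bx,\bx_{+k})-\sdtw(\bx,\bx)\big)/\beta$ has the same limit for any admissible choice of $\beta$. Since $\big(\frac1{m'}+\frac1{m+m'}\big)k(k-1)\to1$, no larger constant is possible.
\end{proof}

\section{Conclusion}
A delay moves one Delannoy number to the right of the diagonal and another to the left. The identity $\E[(p+q-J)^2]=p^2+q^2$ bounds both movements. The exponential rates $c$ and $1/c$ cancel, and the remaining losses, linear in the distance to the diagonal, add up to the quadratic bound of Janati, Cuturi and Gramfort.

\begin{thebibliography}{}

\bibitem[Banderier and Schwer(2005)]{banderier05}
Banderier, C. and Schwer, S. (2005).
\newblock Why Delannoy numbers?
\newblock {\em Journal of Statistical Planning and Inference}, 135(1):40--54.

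\bibitem[Cornfield(1956)]{cornfield56}
Cornfield, J. (1956).
\newblock A statistical problem arising from retrospective studies.
\newblock In {\em Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, volume~4, pages 135--148.

\bibitem[Cuturi and Blondel(2017)]{cuturi17}
Cuturi, M. and Blondel, M. (2017).
\newblock Soft-DTW: a differentiable loss function for time-series.
\newblock In {\em International Conference on Machine Learning}.

\bibitem[Janati et~al.(2020)]{janati20}
Janati, H., Cuturi, M., and Gramfort, A. (2020).
\newblock Spatio-temporal alignments: Optimal transport through space and time.
\newblock In {\em International Conference on Artificial Intelligence and Statistics}. arXiv:1910.03860.

\bibitem[Janati et~al.(2022)]{janati22}
Janati, H., Cuturi, M., and Gramfort, A. (2022).
\newblock Averaging spatio-temporal signals using optimal transport and soft alignments.
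\newblock arXiv:2203.05813.

\bibitem[Kosz et~al.(2026)]{kosz26}
Kosz, D., Niksi\'nski, J., and Wr\'obel, B. (2026).
\newblock Uniform estimates for Delannoy numbers and dimension-free estimates for discrete maximal functions over cross-polytopes.
\newblock arXiv:2604.15844.

\bibitem[Levin(1984)]{levin84}
Levin, B. (1984).
\newblock Simple improvements on Cornfield's approximation to the mean of a noncentral hypergeometric random variable.
\newblock {\em Biometrika}, 71(3):630--632.

\bibitem[Mantel and Hankey(1975)]{mantel75}
Mantel, N. and Hankey, B.~F. (1975).
\newblock The odds ratios of a $2\times2$ contingency table.
\newblock {\em The American Statistician}, 29:143--145.

\bibitem[Pemantle and Wilson(2002)]{pemantle02}
Pemantle, R. and Wilson, M.~C. (2002).
\newblock Asymptotics of multivariate sequences I: Smooth points of the singular variety.
\newblock {\em Journal of Combinatorial Theory, Series A}, 97(1):129--161.

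\bibitem[Sakoe and Chiba(1978)]{sakoe78}
Sakoe, H. and Chiba, S. (1978).
\newblock Dynamic programming algorithm optimization for spoken word recognition.
\newblock {\em IEEE Transactions on Acoustics, Speech, and Signal Processing}, 26(1):43--49.

\bibitem[Segura(2024)]{segura24}
Segura, J. (2024).
\newblock On bounds for ratios of contiguous hypergeometric functions.
\newblock arXiv:2408.05573.

\end{thebibliography}

\end{document}
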